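# No Faithful Disjunctive Datalog Rewriting Matches the Best SIPS for Dynamic Magic Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dynamic Magic Set method (DMS) of Alviano, Faber, Greco and Leone replaces the stable models of a disjunctive Datalog program by partial ones, each of which already decides the query. How many remain depends on a parameter, the sideways information passing strategy (SIPS). This paper asks whether a better rewriting could do as well as the best SIPS on every database.

Call a rewriting *faithful* if, as for DMS, every stable model of the original program extends a stable model of the rewriting and agrees on the query with each one that it extends. For every $r\ge1$ we add $r$ rules to the Strategic Companies program and fix $2^r$ SIPSes. Take any fewer than $2^r$ faithful rewritings, with arbitrary disjunction and negation but no built-ins other than $=$ and $\ne$. We construct databases with $n$ facts on which DMS with one of the SIPSes has $O(n)$ stable models, while each of the rewritings has $2^{\Omega(n)}$. The number $2^r$ is optimal, and the unoptimized program has at most $2^n$ stable models.

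For faithful rewritings computed from the database in polynomial time, we prove a gap of $2^{n^\varepsilon}$ against $2^{n^{1-\varepsilon}}$ for every $\varepsilon>0$, unless the polynomial hierarchy collapses to its fourth level. Conversely, if the hierarchy collapses to $\mathrm{P}^{\mathrm{NP}}$, one such rewriting is within a constant factor of all $2^r$ SIPSes.

*Key words:* Logic Programming, Stable Models, Magic Sets, Sideways Information Passing, Lower Bounds

## 1 Introduction

Magic Sets [4,5] restrict the bottom-up evaluation of a program to the part that matters for a query. For disjunctive Datalog, Alviano, Faber, Greco and Leone [1] made this restriction *dynamic*: whether an atom matters may depend on choices made during the search. Stable models that differ only in irrelevant choices are then merged into one, and the search space can shrink exponentially.

Their method is correct for every SIPS, that is, for every admissible order in which the atoms of a rule are examined. The amount of merging depends on that order. In a conjunction $A\wedge B$, examining $A$ first removes the choices of $B$ whenever $A$ is false, and examining $B$ first does the opposite. The effect of the SIPS is left in [1] as a subject for further work, with the expectation that substantial improvements are possible.

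It is easy to see that a fixed SIPS can be bad on some database. An improved method, however, need not use a fixed SIPS. It could interleave $A$ and $B$, change the order after each choice, or guess an order and verify that the guess was good. Disjunctive Datalog reaches the second level of the polynomial hierarchy, so a rewritten program has considerable power for such tests. One could also run a few rewritten programs side by side.

We show that none of these approaches can match the best SIPS, as long as it keeps the correspondence between stable models that is proved in [1]. We call rewritings with this correspondence faithful (Definition 2.3). The results are as follows.

▶ We give a program $\mathcal P_r$ with $r+2$ rules, and $2^r$ SIPSes for it. For any fewer than $2^r$ faithful programs without built-ins other than $=$ and $\ne$, there are databases on which one SIPS leaves linearly many stable models and all the programs have exponentially many (Theorem 3.9). For $r=1$, no single faithful program matches the better of two SIPSes. No complexity assumption is used.

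▶ For the two-rule running example of [1], every finite set of such programs is beaten, by the same margin, by one further faithful program (Corollary 3.10).

▶ A nearly exponential gap persists for faithful rewritings that inspect the database in polynomial time, unless the polynomial hierarchy collapses to its fourth level (Theorem 4.3). This covers built-in orders and cost-based selection of the SIPS.

▶ For these stronger rewritings, both a complexity assumption and a weaker gap are necessary (Proposition 4.4).

Our measure is the number of stable models. It bounds from below the work of answering a query by enumeration, as described in [1, Section 2.2], because on our databases no stable model satisfies the query and brave reasoning cannot stop early. We do not claim a time lower bound for other solving strategies.

**Organization.** Section 2 recalls DMS and defines faithful rewritings. Section 3 proves the unconditional lower bound, and Section 4 treats rewritings that inspect the database. Section 5 discusses related work, and Section 6 concludes.

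## 2 Preliminaries

### 2.1 Disjunctive Datalog Programs

A *program* is a finite set of safe, function-free rules with disjunctive heads and default negation, which need not be stratified. Bodies may contain the comparisons $=$ and $\ne$. A *database* $D$ is a finite set of facts over the EDB predicates, which do not occur in rule heads. We write $|D|$ for its number of facts. Queries are ground atoms.

The ground program of $\mathcal R\cup D$ consists of $D$ and all instances of rules of $\mathcal R$ over the constants of $\mathcal R\cup D$, with comparisons evaluated. Its *reduct* with respect to a set $N$ of atoms is obtained by deleting the rules that negate an atom of $N$ and erasing the remaining negative literals. The set $N$ is a *stable model* if it is a minimal model of this reduct. We denote the set of stable models by $\mathcal{SM}(\mathcal R\cup D)$.

Distinct stable models are incomparable under inclusion. A permutation of the constants that fixes those of $\mathcal R$ and maps $D$ onto itself maps stable models to stable models.

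Given another program $\mathcal P$, we write $N|_{\mathcal P}$ for the set of atoms of $N$ that are built from IDB predicates of $\mathcal P$ and constants of $\mathcal P\cup D$.

### 2.2 Dynamic Magic Sets

Let $\mathcal P$ be a negation-free program and $\mathcal Q$ a query, and fix a SIPS. The program $\mathcal W=\mathtt{DMS}(\mathcal Q,\mathcal P)$ associates *magic atoms* with the IDB atoms of $\mathcal P$. An atom is *relevant* in $N$ if a magic atom for it belongs to $N$.

The *magic rules* of $\mathcal W$ make $\mathcal Q$ relevant. They also pass relevance from a head atom of a rule to any other IDB atom of that rule, provided that the body atoms preceding it in the SIPS are true. The *modified rules* are those of $\mathcal P$, restricted to relevant heads.

The *magic variant* $V(M)$ of $M\in\mathcal{SM}(\mathcal P\cup D)$ is the least set that contains $D$, is closed under the magic rules, and contains every atom of $M$ that is relevant in it.

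**Theorem 2.1 ([1, Section 3.3]).** *Let $M$ range over $\mathcal{SM}(\mathcal P\cup D)$ and $N$ over $\mathcal{SM}(\mathcal W\cup D)$.*

*(a) For every $N$ there is an $M$ with $N|_{\mathcal P}\subseteq M$.*

*(b) If $N|_{\mathcal P}\subseteq M$, then $N$ and $M$ agree on all atoms relevant in $N$, including $\mathcal Q$.*

*(c) For every $M$, we have $V(M)\in\mathcal{SM}(\mathcal W\cup D)$ and $V(M)|_{\mathcal P}\subseteq M$.*

Part (b) comes from the result of [1] that the relevant but false atoms form an unfounded set. We need the following consequence.

**Lemma 2.2.** *Every stable model of $\mathcal W\cup D$ is a magic variant. If $M,M'\in\mathcal{SM}(\mathcal P\cup D)$ agree on the atoms relevant in $V(M)$, then $V(M')=V(M)$.*

**Proof.** Suppose that $M'$ agrees with a stable model $N$ of $\mathcal W\cup D$ on the atoms relevant in $N$. Then $N$ has the closure properties that define $V(M')$, so $V(M')\subseteq N$. Both sets are stable, so they are equal. By (a) and (b), every $N$ has such an $M'$. For the second claim take $N=V(M)$. □

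### 2.3 Faithful Rewritings

**Definition 2.3 (Faithful Rewriting).** A program $\mathcal R$ is *faithful* for $(\mathcal P,\mathcal Q)$ if, for every database $D$ and every $M\in\mathcal{SM}(\mathcal P\cup D)$:

1. some $N\in\mathcal{SM}(\mathcal R\cup D)$ satisfies $N|_{\mathcal P}\subseteq M$; and
2. every such $N$ agrees with $M$ on $\mathcal Q$.

Thus the stable models of $\mathcal R$ form an exhaustive case analysis in which each case decides the query. The program $\mathcal P$ is faithful, and by Theorem 2.1 so is $\mathtt{DMS}(\mathcal Q,\mathcal P)$ for every SIPS. Nothing is assumed about the form of $\mathcal R$. It may have new predicates of any arity and choices of its own, and its cases may overlap.

Some condition of this kind is needed for the count to be meaningful. Adding $\mathtt{bad}\leftarrow \mathit{not}\ \mathtt{bad},\ \mathit{not}\ \mathcal Q$ to $\mathcal P$ preserves the brave answer and deletes all stable models without $\mathcal Q$, but a solver must still rule out those cases.

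## 3 Lower Bound for Datalog$^{\vee,\neg}$ Rewritings

### 3.1 Programs and SIPSes

The running example of [1] is the Strategic Companies program $\mathcal P_{sc}$ of [7]:

$$
\begin{aligned}
&\mathtt{sc}(C_1)\vee \mathtt{sc}(C_2)\leftarrow \mathtt{produced\_by}(P,C_1,C_2).\\
&\mathtt{sc}(C)\leftarrow \mathtt{controlled\_by}(C,C_1,C_2,C_3),\ \mathtt{sc}(C_1),\ \mathtt{sc}(C_2),\ \mathtt{sc}(C_3).
\end{aligned}
$$

Every set of facts is an admissible database, so a company may have several controlling groups. We identify a company $x$ with the atom $\mathtt{sc}(x)$.

For $r\ge1$, the program $\mathcal P_r$ extends $\mathcal P_{sc}$ by the rules

$$
\mathtt{all}_{j-1}(X)\leftarrow \mathtt{split}(X,Y_0,Y_1),\ \mathtt{all}_j(Y_0),\ \mathtt{all}_j(Y_1)\qquad(1\le j\le r),
$$

where $\mathtt{all}_r$ stands for $\mathtt{sc}$. The query is $\mathcal Q_r=\mathtt{all}_0(q)$. For $r=1$ and a single $\mathtt{split}$ fact, it asks whether two given companies are strategic together, as in the benchmark of [1].

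Every stable model of $\mathcal P_r\cup D$ arises by choosing one producer in each production fact and closing under the other rules. Hence there are at most $2^{|D|}$ of them.

Each $\sigma\in\{0,1\}^r$ defines a SIPS. In every rule the EDB atom comes first. Controllers are examined from left to right, and $\mathtt{all}_j(Y_{\sigma_j})$ precedes $\mathtt{all}_j(Y_{1-\sigma_j})$. Let $\mathcal W_\sigma$ be the resulting program $\mathtt{DMS}(\mathcal Q_r,\mathcal P_r)$. Besides making the query relevant, its magic rules say:

- **(M1)** If one producer of a product is relevant, so is the other.
- **(M2)** If a company is relevant, so is each of its controllers whose predecessors in the same fact are true.
- **(M3)** If $\mathtt{all}_{j-1}(v)$ is relevant and $\mathtt{split}(v,v_0,v_1)$ holds, then $\mathtt{all}_j(v_{\sigma_j})$ is relevant. If that atom is also true, then $\mathtt{all}_j(v_{1-\sigma_j})$ is relevant.

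### 3.2 Overview of the Construction

Consider $r=1$. The query is a conjunction of two *sides*, each a chain of $m$ *levels*. At each level one of three options is chosen. Options $0$ and $1$ lead to the next level, and option $*$ makes the side true. Each option works only if a gadget attached to it is *open*.

If the gadgets for $*$ are closed and each level has just one open gadget, the side is always false. DMS establishes this with $O(m)$ cases if it examines that side first. If options $0$ and $1$ are both open everywhere, the side has $2^m$ surviving paths.

Now let both sides have a single surviving path. A rewriting cannot certify that many gadgets are closed, because it would have to break their symmetries, which multiplies its stable models. To exclude option $*$, it must therefore record almost the whole path on one side. The stable model that does so survives when we open the alternative gadgets on that side. Doing this for all paths gives exponentially many stable models on one database, while the other side stays cheap for DMS.

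### 3.3 The Databases

We write $x\Leftarrow y,y'$ for the fact $\mathtt{controlled\_by}(x,y,y',y')$. We write $x\mid y$ for $\mathtt{produced\_by}([x,y],x,y)$, where $[x,y]$ is a product name determined by the pair.

Our gadgets use the saturation technique of Eiter and Gottlob [9]. Let $\varphi(w,u)$ be a circuit with binary AND gates and arbitrary OR gates over the literals of two blocks of variables. The block $w$ may be empty. A *witness* is an assignment $\omega$ to $w$ such that $\varphi(\omega,u)$ holds for all $u$.

**Definition 3.1 (Gadget).** The companies of the *gadget* for $\varphi$ are its literals and gates. Its output gate is denoted by $g$. Its facts are:

- $v\mid\neg v$, for each variable $v$;
- $x\Leftarrow y,y'$, for each gate $x=y\wedge y'$;
- $x\Leftarrow y,y$, for each input $y$ of an OR gate $x$;
- $x\Leftarrow g,g$, for each company $x\neq g$ that is not a $w$-literal.

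A *state* is the set of true companies in a stable model of $\mathcal P_{sc}$ on these facts. The gadget is *closed* if $\varphi$ has no witness, and *open* if it has exactly one.

**Lemma 3.2.** *A gadget has at most $2^{|w|+|u|}$ states. The $w$-literals in a state form an assignment, and every assignment occurs. No state of a closed gadget contains $g$. Exactly one state of an open gadget contains $g$, and this state contains every company that is not a $w$-literal.*

**Proof.** If $\varphi(\omega,\upsilon)$ is false, let $T(\omega,\upsilon)$ consist of the literals and gates true under $(\omega,\upsilon)$. Let $S(\omega)$ consist of the $w$-literals true under $\omega$ and all companies that are not $w$-literals. These sets are models.

Every model contains the true literals of some assignment $(\omega,\upsilon)$, and hence its true gates. It therefore contains $T(\omega,\upsilon)$ or $S(\omega)$. The only proper inclusions among these sets are $T(\omega,\upsilon)\subset S(\omega)$. So the states are the sets $T(\omega,\upsilon)$, together with the sets $S(\omega)$ for witnesses $\omega$. □

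We call the state of an open gadget that contains $g$ its *passing state*.

In the rest of this section, $r$ is fixed and $(\mathcal P,\mathcal Q)$ is either $(\mathcal P_r,\mathcal Q_r)$ or $(\mathcal P_{sc},\mathtt{sc}(q))$. The second case is needed only for Corollary 3.10.

**Definition 3.3 (Framed Database).** A *framed database* of length $m$ has a *side* for each $h\in\{0,1\}^r$, consisting of the *levels* $\lambda=(h,i)$ with $1\le i\le m$. Put $\lambda^+=(h,i+1)$.

Each level has three *slots* $(\lambda,o)$ with $o\in\{0,1,*\}$. Each slot holds an open or closed gadget over constants of its own, with output $g^o_\lambda$. The level also has the facts

$$
s^0_\lambda\mid e^0_\lambda,\qquad e^0_\lambda\mid e^1_\lambda,\qquad e^1_\lambda\mid s^1_\lambda,\qquad s^*_\lambda\Leftarrow e^0_\lambda,e^1_\lambda,\qquad c_\lambda\Leftarrow s^*_\lambda,g^*_\lambda,
$$

$$
p^b_\lambda\Leftarrow s^b_\lambda,g^b_\lambda,\qquad c_\lambda\Leftarrow p^b_\lambda,c_{\lambda^+}\qquad(b=0,1).
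$$

Finally, there is a node $v_\tau$ for each binary string $\tau$ of length at most $r$. The root is $q$, and the leaves are $v_h=c_{(h,1)}$. For $|\tau|<r$, the database contains $\mathtt{split}(v_\tau,v_{\tau0},v_{\tau1})$ if $\mathcal P=\mathcal P_r$, and $v_\tau\Leftarrow v_{\tau0},v_{\tau1}$ if $\mathcal P=\mathcal P_{sc}$.

The three products of a level have exactly three minimal sets of producers: $\{s^0,e^1\}$, $\{e^0,s^1\}$ and $\{e^0,e^1\}$. We call them the *options* $0$, $1$ and $*$. Thus $s^o_\lambda$ is true exactly under option $o$.

The gadgets and these groups of producers are pairwise disjoint, and none of their companies is controlled from outside. By the splitting theorem [16], the stable models of $\mathcal P\cup D$ are therefore obtained by choosing an option for each level and a state for each gadget, and closing under the remaining rules. The query holds exactly when all leaves $v_h$ are true.

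A side is *thin* if at each of its levels exactly one of the slots $0,1$ is open and the other two slots are closed.

**Lemma 3.4.** *Let $D$ be a framed database for $\mathcal P_r$ whose gadgets have at most $\kappa$ states. If side $\sigma$ is thin, then $\mathcal W_\sigma\cup D$ has at most $3m\kappa+1$ stable models.*

**Proof.** Let $M\in\mathcal{SM}(\mathcal P_r\cup D)$. The company $c_{(\sigma,m+1)}$ is false, and so is every $g^*_\lambda$ on side $\sigma$. By downward induction, every $c_\lambda$ on this side is false. Hence so are the atoms $\mathtt{all}_{|\tau|}(v_\tau)$ for the prefixes $\tau$ of $\sigma$.

Let $i$ be least such that neither $p^0_{(\sigma,i)}$ nor $p^1_{(\sigma,i)}$ is in $M$, with $i=m+1$ if there is no such level. By (M1)–(M3), only the following atoms can be relevant in $V(M)$:

- the false atoms just listed;
- the companies $s^o_\lambda,e^b_\lambda,p^b_\lambda$ of the first $\min(i,m)$ levels of side $\sigma$;
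- at each of these levels, the companies of the gadget for the option taken by $M$.

Indeed, $g^o_\lambda$ becomes relevant only if $s^o_\lambda$ is true, and $c_{\lambda^+}$ only if some $p^b_\lambda$ is true.

At every level before the $i$-th, $M$ takes the option of the only open slot, and that gadget is in its passing state. So the list, and the truth values of the atoms on it, are determined by $i$, the option at the $i$-th level, and the state of the gadget for that option. Lemma 2.2 gives the bound. □

A *scenario* $z$ assigns a bit $z_\lambda$ to each level. A stable model $M$ of $\mathcal P\cup D$ *follows* $z$ if, at every level, it takes option $z_\lambda$ and contains $g^{z_\lambda}_\lambda$. Such a model exists whenever all slots $(\lambda,z_\lambda)$ are open. It contains no $c_\lambda$ and no IDB atom on a tree node, so it does not contain $\mathcal Q$.

A set of atoms *displays* the bit $b$ at $\lambda$ if it contains $s^b_\lambda$ or $p^b_\lambda$, and contains neither $s^{1-b}_\lambda$ nor $p^{1-b}_\lambda$.

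**Lemma 3.5.** *Let $\mathcal R$ be faithful, let $D$ be framed, and let $M$ follow $z$. Let $N\in\mathcal{SM}(\mathcal R\cup D)$ satisfy $N|_{\mathcal P}\subseteq M$. Call a level $\lambda$* free *if $N$ does not display $z_\lambda$ at $\lambda$, the gadget in $(\lambda,*)$ is open, and its passing state contains all of its companies that are in $N$. Then some side has no free level.*

**Proof.** Otherwise, choose a free level on each side. At these levels, change the option of $M$ to $*$ and put the gadget for $*$ into its passing state. Keep all other options and states, and let $M^+$ be the resulting stable model.

The only atoms of $M$ that can be missing from $M^+$ are $s^{z_\lambda}_\lambda$, $p^{z_\lambda}_\lambda$ and companies of the changed gadgets, at the chosen levels. By freeness, none of the missing atoms is in $N$. Hence $N|_{\mathcal P}\subseteq M^+$.

In $M^+$, the company $c_\lambda$ is true at each chosen level, and one of $p^0,p^1$ is true at every earlier level. So all leaves are true and $\mathcal Q\in M^+$. But $\mathcal Q\notin N$, because $\mathcal Q\notin M$. This contradicts condition 2 of Definition 2.3. □

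### 3.4 Symmetric Stable Models

Let $a\ge4$ bound the arities, and the number of variables per rule, of the programs under consideration. Fix $t=2^\ell\ge2a$.

Given a set of *pigeons*, consider the circuit with no $w$-variables and with $\ell$ variables $u$ per pigeon, stating that two distinct pigeons have the same bit string. Its output is an OR over all ordered pairs of distinct pigeons, with a copy of one fixed equality circuit for each pair. Its gadget is closed for the pigeons $1,\dots,t$ and open for $1,\dots,t+1$. Until the end of Section 3, every slot holds one of these two *pigeon gadgets*, and their constants do not occur in the programs.

Each constant and each fact mentions at most two pigeons. Permuting the pigeons of one gadget maps the database onto itself. The closed gadget consists of exactly those facts of the open one that do not mention pigeon $t+1$.

A stable model *breaks* a closed gadget if it is not invariant under all permutations of the pigeons of that gadget. We first show that breaking is expensive.

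**Lemma 3.6.** *If a stable model $N$ of $\mathcal R\cup D$ breaks $k$ closed gadgets, then $\mathcal R\cup D$ has at least $2^{k/(2a)}$ stable models.*

**Proof.** For each broken gadget $G$, choose $\alpha_G\in N$ and a permutation $\pi_G$ of its pigeons with $\pi_G(\alpha_G)\notin N$. Draw an arc from $G$ to each other broken gadget that has a constant in $\alpha_G$. All out-degrees are less than $a$. Hence every subgraph has a vertex of degree less than $2a$, and the graph is $2a$-colorable. Take an independent set $J$ of size at least $k/(2a)$.

For $I\subseteq J$, let $\pi_I=\prod_{G\in I}\pi_G$. Then $\pi_I^{-1}(N)$ is a stable model. For $G\in J$, the permutations of the other gadgets in $J$ fix $\alpha_G$. So $\alpha_G\in\pi_I^{-1}(N)$ exactly when $G\notin I$, and these $2^{|J|}$ models are distinct. □

A stable model that does not break a gadget cannot depend on that gadget being closed.

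**Lemma 3.7.** *Let $N\in\mathcal{SM}(\mathcal R\cup D)$. Let $D'$ be obtained from $D$ by opening some closed gadgets that $N$ does not break. Let $\Gamma$ be the group of all permutations of the $t+1$ pigeons within each opened gadget, and put*

$$N'=\{\gamma(\alpha):\gamma\in\Gamma,\ \alpha\in N\}.$$

*Then $N'\in\mathcal{SM}(\mathcal R\cup D')$, and the atoms of $N'$ that mention no added pigeon are exactly those of $N$. Every closed gadget broken by $N'$ is broken by $N$.*

**Proof.** Call an atom or ground rule *old* if it mentions no added pigeon. The old ground rules of $\mathcal R\cup D'$ are the ground rules of $\mathcal R\cup D$. An atom or ground rule mentions at most $2a\le t$ pigeons, so some element of $\Gamma$ maps it to an old one.

Suppose that $\alpha\in N$ and that $\gamma(\alpha)$ is old. In each opened gadget, $\gamma$ maps the pigeons of $\alpha$ injectively into $\{1,\dots,t\}$, and this map extends to a permutation of $\{1,\dots,t\}$. Since $N$ does not break these gadgets, $\gamma(\alpha)\in N$. Thus the old part of $N'$ is $N$.

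It follows that $N'$ satisfies all old ground rules. Since $N'$ and the ground program are $\Gamma$-invariant, $N'$ satisfies all ground rules, and hence its reduct.

Suppose that $N''\subsetneq N'$ is also a model of this reduct. Take $\alpha\in N'\setminus N''$ and $\gamma\in\Gamma$ such that $\gamma(\alpha)$ is old. The reduct is $\Gamma$-invariant, so $\gamma(N'')$ is a model of it. The old part of $\gamma(N'')$ is then a model of the reduct of $\mathcal R\cup D$ with respect to $N$. It is contained in $N$ and omits $\gamma(\alpha)\in N$, which contradicts the stability of $N$.

The last claim holds because permutations of the remaining closed gadgets commute with $\Gamma$. □

### 3.5 Lower Bound Result

We now defeat the rewritings one at a time, giving up at most one thin side for each.

**Proposition 3.8.** *Let $\mathfrak R$ be a set of fewer than $2^r$ programs that are faithful for $(\mathcal P,\mathcal Q)$. For all large $m$ there is a framed database of length $m$, with a thin side and with gadgets of size independent of $m$, on which every member of $\mathfrak R$ has $2^{\Omega(m)}$ stable models.*

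**Proof.** Choose $a$ and $t$ for $\mathfrak R$ as in Section 3.4. For $0<\delta<1$, the number of sets of fewer than $\delta m$ levels is at most $2^{\eta m}$, where $\eta=2^rH(\delta/2^r)$ and $H$ is the binary entropy function. Fix $\delta$ so small that $2^r(\eta+\delta)\le1/4$, and put

$$T=2^{\delta m/(2a)},\qquad \theta=2^{-\eta m-2r-1}.$$

For a scenario $z$ and a set $O$ of levels, let $D(z,O)$ be the framed database whose open slots are $(\lambda,z_\lambda)$ for all $\lambda$, and $(\lambda,1-z_\lambda)$ for $\lambda\in O$. Every side disjoint from $O$ is thin.

Assume, for a contradiction, that on every $D(z,O)$ with a thin side some member of $\mathfrak R$ has fewer than $T$ stable models. For $k=0,\dots,2^r$ we construct:

- a set $Z$ containing at least a fraction $\theta^k$ of all scenarios;
- a set $B$ of at most $k\delta m$ levels;
- a set $O$ of levels that meets at most $k$ sides;
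- distinct members $\mathcal R_1,\dots,\mathcal R_k$ of $\mathfrak R$, and sides $h_1,\dots,h_k$.

They will satisfy the following conditions for each $j\le k$.

**(I1)** Every level of side $h_j$ outside $B$ is in $O$.

**(I2)** For every $z\in Z$, the program $\mathcal R_j\cup D(z,O)$ has a stable model $N_j(z)$ that breaks gadgets only at levels in $B$, and displays $z_\lambda$ at every level $\lambda$ of side $h_j$ outside $B$.

For $k=2^r$ this contradicts $|\mathfrak R|<2^r$. For $k=0$, let $Z$ contain all scenarios and let $B=O=\emptyset$. Suppose now that stage $k<2^r$ is complete.

*Step 1: the members already treated have many stable models.* Call two scenarios equivalent if they agree outside $O$. Equivalent scenarios give the same database, and each class has $2^{|O|}$ elements. Call $z\in Z$ *typical* if $Z$ contains at least a fraction $\theta^k/2$ of its class. At least a fraction $\theta^k/2$ of all scenarios are typical.

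Let $z$ be typical and let $j\le k$. By (I1) and (I2), the model $N_j(z')$ determines at least $m-|B|$ bits of $z'$ within $O$. So one stable model equals $N_j(z')$ for at most a fraction $2^{-(m-|B|)}$ of the scenarios $z'$ in the class of $z$. For large $m$ we obtain

$$|\mathcal{SM}(\mathcal R_j\cup D(z,O))|\ \ge\ \tfrac12\,\theta^k\,2^{m-|B|}\ \ge\ 2^{3m/4-O(1)}\ \ge\ T.$$

*Step 2: a new member displays almost all of one side.* Let $z$ be typical. Since $k<2^r$, the database $D(z,O)$ has a thin side. So some $\mathcal R\in\mathfrak R$ has fewer than $T$ stable models on it. By Step 1, $\mathcal R$ is none of $\mathcal R_1,\dots,\mathcal R_k$.

Take a model $M$ that follows $z$. By faithfulness, there is a stable model $N$ of $\mathcal R\cup D(z,O)$ with $N|_{\mathcal P}\subseteq M$. Let $B_z$ be the set of levels at which $N$ breaks a gadget. Lemma 3.6 gives $|B_z|<\delta m$.

Open the slots $(\lambda,*)$ for all $\lambda\notin B_z$, and let $N'$ be given by Lemma 3.7. Let $M'$ be obtained from $M$ by putting the opened gadgets into their passing states. Then $M'$ follows $z$. The passing state of a pigeon gadget contains all of its companies, so $N'|_{\mathcal P}\subseteq M'$.

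For the same reason, every level outside $B_z$ at which $N$ does not display $z_\lambda$ is free for $N'$. By Lemma 3.5, there is a side $h$ on which $N$ displays $z_\lambda$ at every level outside $B_z$. The slots $(\lambda,*)$ were opened only to obtain this conclusion; we now return to $D(z,O)$ and $N$.

*Step 3: the next stage.* The triple $(\mathcal R,h,B_z)$ takes at most $2^{2r+\eta m}$ values. It therefore has one value $(\mathcal R_{k+1},h_{k+1},B^*)$ on a set $Z'$ of typical scenarios that contains at least a fraction $\theta^{k+1}$ of all scenarios. For $z\in Z'$, let $N_{k+1}(z)$ be the model $N$ of Step 2. Put

$$B'=B\cup B^*,\qquad O'=O\cup\{\lambda\text{ on side }h_{k+1}:\lambda\notin B'\}.$$

Then (I1) holds for all $j\le k+1$. The database $D(z,O')$ is obtained from $D(z,O)$ by opening gadgets at levels outside $B'$, and none of $N_1(z),\dots,N_{k+1}(z)$ breaks these gadgets. Lemma 3.7 turns them into stable models on $D(z,O')$ that display the same bits and break no further gadgets. This gives (I2). □

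**Theorem 3.9.** *Let $r\ge1$, and let $\mathfrak R$ be a set of fewer than $2^r$ programs that are faithful for $(\mathcal P_r,\mathcal Q_r)$. There are arbitrarily large databases $D$, with $n=|D|$, on which some $\mathcal W_\sigma$ has $O(n)$ stable models and every member of $\mathfrak R$ has $2^{\Omega(n)}$. The constants depend only on $r$ and $\mathfrak R$.*

**Proof.** The databases of Proposition 3.8 have $\Theta(m)$ facts, and their gadgets have a bounded number of states. Apply Lemma 3.4 to a thin side. □

The bound on $|\mathfrak R|$ cannot be raised, since the $2^r$ programs $\mathcal W_\sigma$ are themselves faithful. If we compete against all faithful programs, no finite number suffices, even for $\mathcal P_{sc}$.

**Corollary 3.10.** *For every finite set $\mathfrak R$ of programs that are faithful for $(\mathcal P_{sc},\mathtt{sc}(q))$, there is a faithful program $\mathcal W$ with the following property. On arbitrarily large databases $D$, with $n=|D|$, the program $\mathcal W$ has $O(n)$ stable models and every member of $\mathfrak R$ has $2^{\Omega(n)}$.*

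**Proof.** Choose $r\ge1$ with $2^r>|\mathfrak R|$. Some side $\sigma$ is thin in infinitely many of the databases of Proposition 3.8.

The program $\mathcal W$ first computes a reordered copy of $\mathtt{controlled\_by}$. It swaps the first two controllers of a company if that company is reached from $q$ in exactly $j-1$ control steps, for some $j\le r$ with $\sigma_j=1$. All other facts are copied unchanged. A nonrecursive, disjunction-free program does this. The rest of $\mathcal W$ is $\mathtt{DMS}(\mathtt{sc}(q),\mathcal P_{sc})$ with the left-to-right SIPS, applied to the copy.

Reordering controllers does not change the strategic sets, so $\mathcal W$ is faithful by Theorem 2.1. On a framed database only facts of the tree are reordered, and (M2) acts on them as (M3)  did before. The count in Lemma 3.4 therefore applies, with $\mathtt{sc}(v_\tau)$ in place of $\mathtt{all}_{|\tau|}(v_\tau)$. □

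## 4 Rewritings That Inspect the Database

The proof above relies on symmetry, which a built-in order or an optimizer with access to the data would destroy. We now allow both.

**Definition 4.1 (Rewriting Scheme).** A *scheme* is a polynomial-time algorithm $\mathcal A$ that maps each database $D$ to a ground program $\mathcal A(D)$. It is *faithful* if Definition 2.3 holds with $\mathcal A(D)$ in place of $\mathcal R\cup D$.

A fixed program with polynomial-time built-in predicates gives a scheme. So does any polynomial-time procedure that chooses a SIPS from the data, even separately for each ground rule.

### 4.1 Gadgets That Cannot Be Certified Closed

Consider circuits $\varphi(w,u)$ with $|w|=|u|=k$ and at most $k^3$ binary gates, encoded by strings of one length polynomial in $k$. Let $\mathit{Closed}_k$ contain those with no witness, and $\mathit{Open}_k$ those with exactly one.

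A *$\Sigma_2$-circuit* computes a predicate $\exists x\,\forall y\,C_0(\cdot,x,y)$, where $C_0$ is a Boolean circuit. Its size is that of $C_0$. We use two published results.

- **Isolation [20].** Let $W\subseteq\{0,1\}^k$ be nonempty. Choose $j$ uniformly from $\{2,\dots,k+1\}$, and choose $j$ uniformly random affine equations over $\mathbb F_2$. With probability $\Omega(1/k)$, exactly one element of $W$ satisfies them.
- **Collapse [21].** If $\Pi_2^P\subseteq\Sigma_2^P/\mathrm{poly}$, then $\mathrm{PH}=\Sigma_4^P$.

The next lemma is a one-sided form of the standard minimax construction of hard distributions; compare [13,8].

**Lemma 4.2.** *Assume $\mathrm{PH}\ne\Sigma_4^P$. For every $d$ there are infinitely many $k$ with distributions $\mu$ on $\mathit{Closed}_k$ and $\nu$ on $\mathit{Open}_k$ such that every $\Sigma_2$-circuit $C$ of size at most $k^d$ satisfies*

$$\Pr_\nu[C]\ \ge\ \Pr_\mu[C]-k^{-d}.$$

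**Proof.** Suppose that this fails for some $d$ and all large $k$. Consider the zero-sum game in which one player picks $(\varphi,\varphi')\in\mathit{Closed}_k\times\mathit{Open}_k$, the other picks $C$, and the latter receives $C(\varphi)-C(\varphi')$. A mixed strategy of the first player matters only through its two marginals. By the minimax theorem, some distribution on circuits has expected payoff at least $k^{-d}$ against every pair.

By Hoeffding's inequality and a union bound, some polynomial-size list of circuits approximates $\mathbb E\,C(\varphi)$ within $k^{-d}/3$ for every $\varphi$. A threshold on the number of accepting circuits in the list then accepts all of $\mathit{Closed}_k$ and rejects all of $\mathit{Open}_k$. This test is a $\Sigma_2$-circuit $C^*$ of polynomial size: guess sufficiently many accepting circuits and their existential inputs, and verify them all.

It is $\Pi_2^P$-complete to decide whether a circuit $\psi(w,u)$, with $|w|=|u|=k$ and at most $k$ gates, has no witness. For large $k$, conjoining a system $L$ of at most $k+1$ affine equations in $w$ gives a circuit with at most $k^3$ gates.

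If $\psi$ has no witness, then $\psi\wedge L\in\mathit{Closed}_k$ for every $L$. By isolation and a union bound, there is one polynomial-size list of systems such that every $\psi$ with a witness has $\psi\wedge L\in\mathit{Open}_k$ for some $L$ on the list. Hence $\bigwedge_LC^*(\psi\wedge L)$ accepts exactly the circuits without a witness. So $\Pi_2^P\subseteq\Sigma_2^P/\mathrm{poly}$, contrary to the assumption. □

### 4.2 Lower Bound Result

**Theorem 4.3.** *Assume $\mathrm{PH}\ne\Sigma_4^P$. Let $r\ge1$ and $0<\varepsilon<1$, and let $\mathfrak A$ be a set of fewer than $2^r$ schemes that are faithful for $(\mathcal P_r,\mathcal Q_r)$. There are arbitrarily large databases $D$, with $n=|D|$, on which some $\mathcal W_\sigma$ has at most $2^{n^\varepsilon}$ stable models and every member of $\mathfrak A$ has at least $2^{n^{1-\varepsilon}}$.*

**Proof.** Fix an integer $\beta>3/\varepsilon$. Let $d>\beta$ be a constant specified below. Take a large $k$, with $\mu$ and $\nu$ as in Lemma 4.2, and put $m=k^\beta$.

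*The experiment.* Choose a uniformly random scenario $z$ and, for each level, a uniformly random $\rho_\lambda\in\{0,1\}^k$. Fill the slots of a framed database $D$ independently, drawing $(\lambda,z_\lambda)$ from $\nu$ and the other two slots of each level from $\mu$. We shall also modify this experiment by drawing some of the slots $(\lambda,*)$ or $(\lambda,1-z_\lambda)$ from $\nu$.

Call a stable model $N$ of $\mathcal A(D)$ *admissible* if $N|_{\mathcal P_r}\subseteq M$ for some $M$ that follows $z$ and whose $w$-literals in each slot $(\lambda,*)$ form the assignment $\rho_\lambda$. Such an $M$ exists by Lemma 3.2. By faithfulness, every member of $\mathfrak A$ has an admissible model.

Say that $N$ *touches* $\lambda$ if it contains one of $s^0_\lambda,s^1_\lambda,p^0_\lambda,p^1_\lambda$, or a $w$-literal of the slot $(\lambda,*)$. We consider the following events.

- $F$: some member has an admissible model that leaves a level untouched on every side.
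- $E_h$, for a side $h$: every member has an admissible model that touches all levels of some side other than $h$.

Since there are fewer members than sides, $F$ or some $E_h$ always occurs.

*Changing one slot.* Stability is in coNP. So, once $z$, $\rho$ and all slots but one are fixed, each event is a $\Sigma_2$-circuit in the contents of the remaining slot. Its size is polynomial in $k$, with an exponent that depends only on $r$, $\beta$ and $\mathfrak A$. Choose $d$ larger than this exponent. By Lemma 4.2 and averaging, drawing one more slot from $\nu$ instead of $\mu$ lowers the probability of each event by at most $k^{-d}$.

*The event $F$ is unlikely.* Suppose that all slots $(\lambda,*)$ are drawn from $\nu$. By Lemma 3.2, every untouched level is then free, so Lemma 3.5 makes $F$ impossible. In the original experiment we therefore have $\Pr[F]\le2^rmk^{-d}$. It follows that some side $\sigma$ satisfies

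$$\Pr[E_\sigma]\ge2^{-r}-mk^{-d}.$$

*Opening the other sides.* Starting from the original experiment, draw $(\lambda,1-z_\lambda)$ from $\nu$ at every level outside side $\sigma$. For large $k$,

$$\Pr[E_\sigma]\ \ge\ 2^{-r}-(2^r+1)\,mk^{-d}\ \ge\ 2^{-r-1}.$$

Outside side $\sigma$, the slots $0$ and $1$ are now independent samples of $\nu$, whatever the value of $z_\lambda$. So, conditioned on the contents of all slots, the bits $z_\lambda$ outside side $\sigma$ and the strings $\rho_\lambda$ remain independent and uniform. Fix contents for which the conditional probability of $E_\sigma$ is at least $2^{-r-1}$. This fixes a database $D$ in which side $\sigma$ is thin.

Let $\mathcal A\in\mathfrak A$, and let $N$ be a stable model of $\mathcal A(D)$ that touches all levels of a side other than $\sigma$. At each of these $m$ levels, admissibility of $N$ prescribes either $z_\lambda$ or one bit of $\rho_\lambda$. Thus $N$ is admissible with probability at most $2^{-m}$. By a union bound, $\mathcal A(D)$ has at least $2^{m-r-1}$ stable models.

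*Parameters.* By Lemmas 3.2 and 3.4, $\mathcal W_\sigma\cup D$ has at most $3m4^k+1$ stable models. Moreover, $k^\beta\le n=O(k^{\beta+3})$. Since $\beta\varepsilon>3$, we have $n^\varepsilon\ge k^3$ and $n^{1-\varepsilon}=o(m)$. Both bounds follow for large $k$. □

### 4.3 Limits of the Lower Bound

Theorem 4.3 is weaker than Theorem 3.9 in two respects: it makes an assumption, and the best SIPS is allowed superpolynomially many stable models. Neither difference can simply be removed. Write

$$\mathit{opt}(D)=\min_\sigma|\mathcal{SM}(\mathcal W_\sigma\cup D)|.$$

**Proposition 4.4.** *Fix $r\ge1$.*

*(a) For every $d$, some faithful scheme has exactly $\mathit{opt}(D)$ stable models whenever $\mathit{opt}(D)\le|D|^d$.*

*(b) If $\mathrm{PH}=\mathrm P^{\mathrm{NP}}$, some faithful scheme has at most $4\,\mathit{opt}(D)$ stable models on every $D$.*

**Proof.** We first show that any map $D\mapsto\sigma(D)$ computable in polynomial time with an NP oracle gives a faithful scheme with exactly as many stable models as $\mathcal W_{\sigma(D)}\cup D$.

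Record the oracle answers of the computation, the lexicographically least certificate for each positive answer, and the output. Padded with zeros to a fixed length, this record is unique, and its correctness is in coNP. We can therefore build, in polynomial time, a circuit $\varphi(w,u)$ whose only witness is the record.

The scheme outputs the ground rules of the gadget for $\varphi$, over fresh atoms, together with $\mathtt{bad}\leftarrow\mathit{not}\ \mathtt{bad},\ \mathit{not}\ g$. By Lemma 3.2, the only stable model of this part is the passing state. For each $\sigma$, the scheme adds the ground program of $\mathcal W_\sigma\cup D$, with every body extended by the $w$-literals stating that the output is $\sigma$. Only the copy for $\sigma(D)$ is active, which proves the claim.

For (a), note that $\mathcal W_\sigma$ is negation-free, so its stable models are its minimal models. They can be listed with an NP oracle: find a model that contains none of those already listed, and shrink it to a minimal one. List up to $|D|^d+1$ of them for each $\sigma$, and select the shortest list.

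For (b), we use Stockmeyer's theorem [18], relativized to NP. It states that the number of polynomial-length strings satisfying a $\mathrm P^{\mathrm{NP}}$ predicate can be approximated within a factor of $2$ in deterministic polynomial time with a $\Sigma_3^P$ oracle. Under the assumption, an NP oracle suffices. Select the $\sigma$ with the least estimate. □

## 5 Related Work

**Magic Sets for Datalog.** Magic Sets go back to [4]. Beeri and Ramakrishnan [5] formalized SIPSes and proved their rewriting optimal among methods that follow a *given* SIPS. Tekle and Liu [19] match top-down evaluation for stratified programs, again for a given order of the body atoms. Seshadri et al. [17] choose among magic rewritings by cost estimates. These works concern programs with a single intended model, where the order affects the cost only polynomially in the data.

**Magic Sets for disjunctive programs.** Static Magic Sets are due to Greco [10]. The closest work to ours is [1], from which we take DMS, magic variants and Theorem 2.1. The argument for Lemma 2.2 follows the uniqueness proof in [1, Section 3.4]. DMS was later extended to super-coherent programs [2], and SIPSes were restricted so as to create no new recursion [3]. Hanisch and Krötzsch [11] study static filtering, a different rewriting for Datalog and answer set programs. We are not aware of published lower bounds that compare all faithful rewritings with the best SIPS.

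**Selection problems.** Liberatore [15] proved that choosing an optimal branching literal in DPLL is hard. Hardness of selection does not by itself give Theorem 4.3, because a scheme can leave the selection to the stable models of its output, as in Proposition 4.4. Closer in spirit is the theorem of Hemaspaandra, Naik, Ogihara and Selman [12] that computing a unique solution for every satisfiable formula nondeterministically would collapse the polynomial hierarchy.

**Techniques.** Saturation comes from [9], and its use in Strategic Companies from [7]. Lemma 3.7 combines two familiar ideas. Symmetric objects cannot distinguish large unordered sets of different sizes, as in [6], and strict NP properties are preserved under substructures [14]. Here the strict NP property is the existence of a smaller model of the reduct. Lemma 4.2 combines isolation [20] with the use of minimax found in [13,8].

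## 6 Conclusion

The choice of the SIPS can take DMS from exponentially many stable models to linearly many. We have shown that no faithful program secures this gain on all databases. For $\mathcal P_r$, matching $2^r$ SIPSes requires $2^r$ faithful programs, so running all of them side by side is optimal in number. Polynomial-time access to the data does not reduce this number, unless the polynomial hierarchy collapses.

Our databases contain recursive control and head cycles. It would be useful to know which restricted classes of programs, such as the data integration encodings of [1], admit a single faithful rewriting that is polynomially close to every SIPS.
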